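\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\One}[1]{\mathbf{1}\{#1\}}
\newcommand{\PP}[1]{\mathbb{P}\{#1\}}
\newcommand{\PPst}[2]{\mathbb{P}\{#1\mid #2\}}
\newcommand{\tv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\independent}{\perp\!\!\!\perp}

\title{A short proof of validity and robustness\\ for the conditional permutation test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Berrett, Wang, Barber and Samworth that the conditional permutation test and the conditional randomization test exceed their nominal level by at most the total variation error in the model for $X|Z$. A single identity for averages over a group of permutations covers both the exact permutation sampler and its Markov chain implementation, with no use of order statistics, tie-breaking or transition matrices. We also obtain the matching lower bound for the randomization test in a few lines, with the original constants. Finally, we show that the worst case of the exact permutation test is no worse than that of the randomization test at every level and for every number of resamples.
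\end{abstract}

\section{Introduction}

Deciding whether $X$ and $Y$ remain dependent after accounting for a confounder $Z$ is a basic task in statistics. For continuous data it cannot be done without assumptions \citep{shah}. One workable assumption is that we have a good approximation $Q$ to the conditional distribution $Q_\star$ of $X|Z$. The conditional randomization test (CRT) of \citet{candes} uses $Q$ to simulate fresh values of $X$, and the conditional permutation test (CPT) of \citet{bwbs} uses it to rearrange the observed ones.

The main guarantee of \citet[Theorem 4]{bwbs} bounds the excess Type~I error of either test by a total variation distance between $Q$ and $Q_\star$. It allows any statistic, any number of copies of the data, and any run length of the Markov chain used to implement the CPT. It rests on their exchangeability results (Theorems 1 and 3 there), and is accompanied by a converse for the CRT (Theorem 5 there). Our aim is to prove all four of these statements by a more direct route.

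\subsection{Summary of contributions}

We write the exact CPT and each step of its Markov chain as one operation, a weighted average over a group of permutations, acting on the data vector itself. Exchangeability for all the samplers then follows from two one-line identities, \eqref{eqn:key} and~\eqref{eqn:product}, and the main theorem follows by integrating one function with values in $[0,1]$. For the converse, one estimate gives a remainder in closed form, which implies both the asymptotic and the finite-sample versions in \citep{bwbs}. No result of \citep{bwbs} is assumed.

The individual tools are classical, and we credit them in Section~\ref{sec:related}. What we contribute is an arrangement that makes the intermediate constructions listed in Section~\ref{sec:existing} unnecessary. We also prove a nonasymptotic comparison of the two tests (Theorem~\ref{thm:compare}), which we have not seen stated elsewhere.

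\section{Background}

We begin with notation. The observations $(X_i,Y_i,Z_i)$, $i=1,\dots,n$, are i.i.d., with $X_i\in\Xcal$, and are collected in vectors $\X,\Y,\Z$. The model $Q$ and the real-valued statistic $T$ are fixed; if they were built from independent data, we condition on that data. All probabilities below are conditional on $\Y,\Z$, and we often suppress these vectors, writing for instance $T(\x)$ for $T(\x,\Y,\Z)$. Set
\[
\mu=Q^n(\cdot|\Z)=\prod_{i=1}^n Q(\cdot|Z_i),\qquad
\mu_\star=Q_\star^n(\cdot|\Z)=\prod_{i=1}^n Q_\star(\cdot|Z_i),
\]
and $\tv(\mu_\star,\mu)=\sup_A|\mu_\star(A)-\mu(A)|$. Under the null hypothesis $H_0:X\independent Y|Z$, the conditional distribution of $\X$ is $\mu_\star$.

For the CPT, each $Q(\cdot|z)$ has a density $q(\cdot|z)$ with respect to a common measure $\nu$, so that $\mu$ has density
\[
w(\x)=\prod_{i=1}^n q(x_i|Z_i)
\]
with respect to $\nu^n$.\footnote{We may take $\nu$ to be $\sigma$-finite, by restricting it to the set where $\sum_i q(\cdot|Z_i)>0$. It may have atoms. The CRT needs no density, and for that test the set $\Omega$ can be read as $\Xcal^n$.} Let $\Omega=\{w>0\}$, and note that $\mu(\Omega)=1$. For $\pi$ in the symmetric group $\Sn$, write $\x_\pi=(x_{\pi(1)},\dots,x_{\pi(n)})$.

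\subsection{The conditional randomization and permutation tests}\label{sec:samplers}

Both tests compare $\X^{(0)}=\X$ with $M\geq1$ copies $\X^{(1)},\dots,\X^{(M)}$, through the p-value
\[
p=\frac{1+\sum_{m=1}^M\One{T(\X^{(m)})\geq T(\X)}}{1+M}.
\]
There are three samplers for the copies.
\begin{enumerate}
\item \emph{CRT.} The copies are drawn from $\mu$, independently of each other and of $\X$.
\item \emph{Exact CPT.} Given $\X$, the copies are independent, and each is $\X_\pi$ for a permutation $\pi\in\Sn$ chosen with probability proportional to $w(\X_\pi)$.
\item \emph{Pairwise CPT} \citep[Algorithms 1 and 2]{bwbs}. One step from a vector $\x$ selects $\lfloor n/2\rfloor$ disjoint pairs of indices uniformly at random. Independently for each pair $\{i,j\}$, it then swaps $x_i$ and $x_j$ with odds
\begin{equation}\label{eqn:odds}
\frac{q(x_j|Z_i)\,q(x_i|Z_j)}{q(x_i|Z_i)\,q(x_j|Z_j)}.
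\end{equation}
For a fixed $S\geq1$, the sampler takes $S$ steps from $\X$ to reach a \emph{hub}. The copies are the endpoints of $M$ independent runs of $S$ steps from the hub.
\end{enumerate}
Started in $\Omega$, the two CPT samplers are well defined and never leave $\Omega$. If the model is wrong, then $\X$ may fall outside $\Omega$, where these rules can produce $0/0$. Our results hold for any measurable convention there.

\subsection{Existing proofs}\label{sec:existing}

\citet{bwbs} order $\Xcal$ and split $\X$ into its order statistics and its ranks, breaking ties at random. They identify the conditional distribution of the ranks, compute the transition matrix of the pairwise chain on $\Sn$, and check detailed balance. For robustness they construct auxiliary data from $Q$ and compare joint distributions on $(\Xcal^n)^{M+1}$, once for the CRT and once for the CPT. Their converse uses Bennett's inequality, followed by a monotonicity argument and an expansion of its rate function, and its finite-sample constant is checked numerically. The route through ranks is also followed by \citet{bordino} for a related test.

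\subsection{Other related work}\label{sec:related}

Closest to our argument is the work of \citet{roach}, who average a nonexchangeable density over $\Sn$. For Lebesgue densities and test functions with a prescribed weighted mean on each orbit, they prove exactness by decomposing $\mathbb{R}^n$ into ordered regions, and deduce an $L^1$ robustness bound (their Corollaries 2.4 and 2.5). We use the same average, over an arbitrary subgroup, and the same idea of bounding the error through the test function.

The hub construction, and its exchangeability for a reversible chain, are due to \citet{besag}; see \citet{howes} and \citet{ramdas} for recent accounts. Identity~\eqref{eqn:product} is their argument in operator form. The view of conditional resampling as a self-adjoint projection is familiar from the theory of Gibbs samplers \citep{diaconis}. The counting step that leads from exchangeability to a valid p-value is standard; see, e.g., \citet{harrison}.

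In the converse we keep the statistic and the choice of margin from \citep{bwbs}, and use the tail bound of \citet{hoeffding}. Theorem~\ref{thm:compare} uses a p-value as a test statistic, as in the prepivoting of \citet{beran}. For $M=\infty$, the optimality of the CRT against point alternatives was derived from the Neyman--Pearson lemma by \citet{katsevich}.

\section{The CPT as a group average}

Let $G$ be a subgroup of $\Sn$. Define a Markov kernel $K_G$ on $\Omega$ by moving from $\x$ to $\x_\pi$, where $\pi\in G$ is chosen with probability proportional to $w(\x_\pi)$. For any kernel $K$, we write $Kf(\x)$ for the expected value of $f$ after one move from $\x$. Then
\[
K_Gf=\frac{\overline{wf}}{\overline{w}},\qquad\text{where}\qquad
\overline{u}(\x)=\frac1{|G|}\sum_{\pi\in G}u(\x_\pi).
\]
Here $wf$ is zero outside $\Omega$, and we set $0/0=0$. Because $G$ is a group, every average $\overline u$ is $G$-invariant: $\overline u(\x_\pi)=\overline u(\x)$ for $\pi\in G$.

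Write $\langle f,g\rangle=\int fg\,d\mu$, and call $K$ \emph{self-adjoint} if $\langle f,Kg\rangle=\langle Kf,g\rangle$ for all bounded measurable $f,g$. The following lemma holds for the full group and for its subgroups alike.

\begin{lemma}\label{lem:key}
For every subgroup $G$ of $\Sn$, the kernel $K_G$ is self-adjoint.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Permuting coordinates preserves $\nu^n$, so averaging an integrand over $G$ does not change its integral. The factor $\overline{wg}/\overline w$ is bounded and $G$-invariant, and therefore
\begin{equation}\label{eqn:key}
\langle f,K_Gg\rangle
=\int wf\cdot\frac{\overline{wg}}{\overline w}\,d\nu^n
=\int\frac{\overline{wf}\cdot\overline{wg}}{\overline w}\,d\nu^n.
\end{equation}
The right-hand side is symmetric in $f$ and $g$.
\end{proof}

\section{A common form for the sampling algorithms}

For $\X\in\Omega$, each sampler of Section~\ref{sec:samplers} has the following form, with a self-adjoint kernel $K$:
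\begin{equation}\label{eqn:hub}
\text{draw }\mathbf H\sim K(\X,\cdot),\quad\text{then draw }\X^{(1)},\dots,\X^{(M)}\text{ i.i.d.\ from }K(\mathbf H,\cdot).
\end{equation}
\begin{enumerate}
\item For the CRT, take $K(\x,\cdot)=\mu$. Then $\langle f,Kg\rangle=\int f\,d\mu\int g\,d\mu$, which is symmetric.
\item For the exact CPT, take $K=K_{\Sn}$. Since $\mathbf H$ is a rearrangement of $\X$, we have $K(\mathbf H,\cdot)=K(\X,\cdot)$, so the first draw has no effect.
\item For the pairwise CPT, fix the pairs selected in one step, and let $G$ be the group generated by their transpositions. An element $\pi\in G$ swaps a subset of the pairs. It is chosen with probability proportional to the product of the odds~\eqref{eqn:odds} over that subset, which equals $w(\x_\pi)/w(\x)$. Given the pairs, the step is therefore $K_G$. Take $K=L^S$, where $L$ is the average of $K_G$ over the choices of pairs. Averages and powers of self-adjoint kernels are self-adjoint, so $K$ is too.
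\end{enumerate}
We can now treat the three samplers together.

\begin{theorem}\label{thm:exch}
Suppose that $\X\sim\mu$ conditional on $\Y,\Z$. For each of the three samplers, $\X^{(0)},\dots,\X^{(M)}$ are exchangeable conditional on $\Y,\Z$, and $\PPst{p\leq\alpha}{\Y,\Z}\leq\alpha$ for all $\alpha\in[0,1]$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:exch}]
For bounded measurable $f_0,\dots,f_M$, the form~\eqref{eqn:hub} and self-adjointness give
\begin{equation}\label{eqn:product}
\mathbb{E}\bigg[\prod_{m=0}^M f_m(\X^{(m)})\bigg]
=\bigg\langle f_0,\,K\Big(\prod_{m=1}^M Kf_m\Big)\bigg\rangle
=\int\prod_{m=0}^M Kf_m\,d\mu.
\end{equation}
These expectations determine the joint distribution and are symmetric in $f_0,\dots,f_M$, which proves exchangeability.

Next let $T_m=T(\X^{(m)})$, and let $J$ be the set of $j\in\{0,\dots,M\}$ for which $\#\{m:T_m\geq T_j\}\leq\alpha(M+1)$. Then $|J|\leq\alpha(M+1)$, since if $j$ minimizes $T_j$ over $J$, every $m\in J$ satisfies $T_m\geq T_j$. By exchangeability,
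\[
\PP{p\leq\alpha}=\PP{0\in J}=\frac{\mathbb{E}|J|}{M+1}\leq\alpha.\qedhere
\]
\end{proof}

When $H_0$ holds and $Q=Q_\star$, averaging over $\Y,\Z$ shows that the triples $(\X^{(m)},\Y,\Z)$ are exchangeable and that $p$ is valid. This recovers \citep[Theorems 1 and 3]{bwbs}.

\section{Robustness of the CPT and CRT}

We now allow $Q$ to differ from $Q_\star$. The first result is the main theorem, \citep[Theorem 4]{bwbs}. The proofs for this section are in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:robust}
Suppose that $H_0$ holds and that $X|Z$ has distribution $Q_\star(\cdot|Z)$. Run the CRT, the exact CPT, or the pairwise CPT with any $S\geq1$, using the model $Q$. For every statistic $T$, every $M\geq1$ and every $\alpha\in[0,1]$,
\[
\PPst{p\leq\alpha}{\Y,\Z}\leq\alpha+\tv\big(Q_\star^n(\cdot|\Z),Q^n(\cdot|\Z)\big).
\]
\end{theorem}

The second result shows that the CRT can come close to this bound.

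\begin{theorem}\label{thm:lower}
In the setting of Theorem~\ref{thm:robust}, there is a statistic $T$ for which the CRT satisfies, for every $M\geq1$,
\[
\sup_{\alpha\in[0,1]}\Big(\PPst{p\leq\alpha}{\Y,\Z}-\alpha\Big)
\geq\tv\big(Q_\star^n(\cdot|\Z),Q^n(\cdot|\Z)\big)-\frac{\sqrt{\log M}+3}{2\sqrt M}.
\]
\end{theorem}

The remainder is $0.5(1+o(1))\sqrt{\log(M)/M}$ as $M\to\infty$. Since $3\leq4\sqrt{\log2}$, it is also at most $2.5\sqrt{\log(M)/M}$ for every $M\geq2$. These are the two forms of \citep[Theorem 5]{bwbs}.

\subsection{Comparing the CPT and CRT for a fixed number of copies}

Together, Theorems~\ref{thm:robust} and~\ref{thm:lower} show that the worst-case excess error of either CPT sampler is at most that of the CRT, after maximizing over $\alpha$ and up to a term that vanishes as $M\to\infty$. For the exact CPT, both qualifications can be dropped, because the CRT can use the limiting CPT p-value as its own statistic.

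\begin{theorem}\label{thm:compare}
For every statistic $T$ there is a statistic $T'$, determined by $T$ and $q$, with the following property. Let $p$ be the p-value of the exact CPT with statistic $T$, and $p'$ that of the CRT with statistic $T'$, each using $M$ copies. Then, for all $M\geq1$ and $\alpha\in[0,1]$,
\[
\PPst{p\leq\alpha}{\X,\Y,\Z}\leq\PPst{p'\leq\alpha}{\X,\Y,\Z}.
\]
\end{theorem}

Integrating over $\X\sim\mu_\star$ compares the Type~I errors. As in \citep{bwbs}, this orders the two worst cases; it does not order the tests when they use the same statistic.

\section{Discussion}

Lemma~\ref{lem:key} uses only the invariance of $\nu^n$ under permutations. The product form of $w$ enters once, to show that a move of $K_G$ can be made one pair at a time. Theorems~\ref{thm:exch} and~\ref{thm:robust} therefore hold, with the same proofs, whenever each step applies $K_G$ for a subgroup $G$ drawn afresh from a fixed distribution. For example, a step may permute within random triples. The argument says nothing about how fast these chains mix, which matters for power but not for the error bounds proved here.

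\appendix
\section{Proofs}\label{app:proofs}

Throughout this appendix, write $\delta=\tv(\mu_\star,\mu)$.

\subsection{Proving the bounds on Type~I error}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Let $\phi(\x)\in[0,1]$ be the probability that the test returns $p\leq\alpha$ on input $\x$. This function is determined by the algorithm and does not involve the distribution of $\X$. Theorem~\ref{thm:exch} says that $\int\phi\,d\mu\leq\alpha$. Hence
\[
\PP{p\leq\alpha}=\int\phi\,d\mu_\star
=\int\phi\,d\mu+\int_0^1(\mu_\star-\mu)\{\phi>s\}\,ds\leq\alpha+\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $A$ be the set where $d\mu_\star/d(\mu+\mu_\star)>1/2$, and put $a=\mu(A)$, so that $\mu_\star(A)=a+\delta$. Take $T(\x)=\One{\x\in A}$.\footnote{The set $A$ depends on $\Z$, which is held fixed. If the $\sigma$-field on $\Xcal$ is countably generated, then $T$ can also be taken jointly measurable in $(\x,\Z)$, by computing the derivative as a limit of ratios along finite partitions.} The number $B$ of copies that lie in $A$ is $\mathrm{Binomial}(M,a)$. Hoeffding's inequality \citep[Theorem 1]{hoeffding} states that $\PP{B>M(a+t)}\leq e^{-2Mt^2}$ for $t\geq0$.\footnote{For completeness: $\psi(\lambda)=\log(1-a+ae^\lambda)$ has $\psi(0)=0$, $\psi'(0)=a$ and $\psi''=\psi'(1-\psi')\leq1/4$. Thus $\mathbb{E}e^{\lambda B}\leq e^{M(a\lambda+\lambda^2/8)}$, and Markov's inequality with $\lambda=4t$ gives the bound.}

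If $\X\in A$ and $B\leq M(a+t)$, then $p=(1+B)/(1+M)$ is at most
\[
\alpha:=\min\Big\{1,\ a+t+\frac1{M+1}\Big\}.
\]
Thus $\PP{p\leq\alpha}\geq a+\delta-e^{-2Mt^2}$, and so
\[
\PP{p\leq\alpha}-\alpha\geq\delta-t-e^{-2Mt^2}-\frac1{M+1}.
\]
Choose $t=\frac12\sqrt{\log(M)/M}$, for which $e^{-2Mt^2}=1/\sqrt M$, and use $M+1\geq2\sqrt M$.
\end{proof}

\subsection{Proving the comparison}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Let $r(\x)=K_{\Sn}(\x,\{T\geq T(\x)\})$ for $\x\in\Omega$, and $r(\x)=0$ otherwise. On input $\x\in\Omega$, the exact CPT has
\[
(M+1)p-1\sim\mathrm{Binomial}\big(M,r(\x)\big).
\]
If $r(\x)<t$, the probability that $p\leq t$ therefore tends to one as $M\to\infty$. Fatou's lemma and Theorem~\ref{thm:exch} give $\mu\{r<t\}\leq t$ for all $t>0$. Taking limits from above, $\mu\{r\leq t\}\leq t$ for all $t\geq0$.

Now take $T'=-r$. On any input $\x$, the CRT has
\[
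(M+1)p'-1\sim\mathrm{Binomial}\big(M,\mu\{r\leq r(\x)\}\big),
\]
and the success probability here is at most $r(\x)$. For $\x\in\Omega$ the claim follows, since the binomial distribution is stochastically increasing in its success probability. For $\x\notin\Omega$ the success probability is zero, so $p'=1/(M+1)\leq p$.
\end{proof}

\end{document}
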